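# A SHORT PROOF OF THE CONSISTENCY OF BAYESIAN VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

Casella, Girón, Martínez and Moreno (2009) showed that variable selection with intrinsic priors is consistent over all submodels of a normal linear regression, nested or not. We give a short, self-contained proof. One change of variables writes the marginal density of the data, under any prior, exactly as the Schwarz (BIC) weight times a local average of the prior. Crude bounds on the prior density then suffice, and no Bayes factor has to be evaluated or expanded. The same argument covers selection from below, selection from above and a wide class of other priors. It also weakens the condition on the design and shows that the wrong models have total posterior probability $O_P(n^{-1/2})$.

**1. Introduction.** A Bayesian variable selection procedure is consistent when the posterior probability of the model that generates the data tends to one in probability. For normal regression with a fixed number of regressors, Casella, Girón, Martínez and Moreno (2009), hereafter CGMM, established this property for intrinsic priors. Their main result, Theorem 4, concerns the procedure that compares each model with the intercept-only model. Their Corollary 2 treats comparison with the full model, and their Theorem 5 treats other priors.

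The proof in CGMM has three stages. A matrix calculation reduces the Bayes factor to a trigonometric integral. This integral is approximated by the Schwarz (1978) factor times a confluent hypergeometric function. Finally, ratios of residual sums of squares are studied through their doubly noncentral beta distributions. Moreno, Girón and Casella (2015) follow the same route while letting the dimension grow.

Other routes are available. The intrinsic prior is a scaled mixture of $g$-priors [Womack, León-Novelo and Casella (2014)]. Consistency for such mixtures is proved by computing the Bayes factor given $g$ and then analyzing the integral over $g$, typically by Laplace's method [Liang et al. (2008), Maruyama and Strawderman (2010), Bayarri et al. (2012)]. Chib and Kuffner (2016) start from Chib's marginal likelihood identity, which transfers the work to the asymptotics of the posterior in each model.

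We never integrate the likelihood against the intrinsic prior. We use only that its density is bounded above by a power of $\sigma$ and bounded below near the true parameter. The tools are a change of variables, Pythagoras' theorem, Markov's inequality, the law of large numbers and the moments of a chi-square variable.

The ingredients are classical. Under the Jeffreys prior the Bayes factor of two linear models is a multiple of their likelihood ratio, a fact used by Spiegelhalter and Smith (1982). Changing the prior multiplies a marginal density by the posterior mean of the ratio of the priors; an asymptotic form of this underlies the definition of intrinsic priors in Berger and Pericchi (1996). Theorem 2 below combines these two facts. Theorem 1 is a compact version of the usual projection argument for criteria such as BIC [see Nishii (1984), Shao (1997) and Fernández, Ley and Steel (2001)]. Our contribution is to observe that, in suitable coordinates, these facts already give the results of CGMM.

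Section 2 defines the procedures and Section 3 studies the residuals. Section 4 proves consistency and extends it to other priors. Section 5 discusses the hypotheses.

**2. The intrinsic procedures.** Let $\mathbf X$ be an $n\times k$ design matrix of rank $k$ whose first column is the intercept, with $k$ fixed and $n>k$. A model $M_j$ retains a submatrix $\mathbf X_j$ of $k_j$ columns, including the first. If $V_j$ is the span of these columns, the model states that

$$
\mathbf y\sim \mathrm N_n(\mu,\sigma^2\mathbf I),\qquad \mu=\mathbf X_j\alpha\in V_j,\quad \sigma>0 .
$$

We write $M_1$ for the intercept-only model and $M_F$ for the full model. The data have mean $\mu_0=\mathbf X_T\alpha_T$ and variance $\sigma_0^2>0$, where $\alpha_T$ and $\sigma_0$ are fixed. The entries of $\alpha_T$ other than the intercept are nonzero, and $M_T$ is called the true model.

Throughout, $\mathbb R^n$ carries the *normalized* norm $\|u\|^2=u'u/n$. The distance $d(\cdot,\cdot)$, Lebesgue measure on $V_j$ and the standard normal law on $V_j$ all refer to this norm. In particular, $d\mu=\det(\mathbf X_j'\mathbf X_j/n)^{1/2}\,d\alpha$. A prior density $p$ on $M_j$, proper or not, has marginal

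$$
m_j(p)=\int_0^\infty\!\!\int_{V_j}(2\pi\sigma^2)^{-n/2}\exp\Big\{-\frac{n\|\mathbf y-\mu\|^2}{2\sigma^2}\Big\}\,p(\mu,\sigma)\,d\mu\,d\sigma .
$$

2.1. *The priors.* Suppose that $M_i$ is strictly nested in $M_j$. The parameters $(\nu,\tau)$ of $M_i$ receive the reference prior $p_{i|i}(\nu,\tau)=1/\tau$. A constant factor here, even one depending on the design, cancels from the Bayes factor.

Given $(\nu,\tau)$, the intrinsic prior on $M_j$ is defined as follows [CGMM, Section 2.2]. The scale $\sigma$ has the half-Cauchy density $2\tau/\{\pi(\sigma^2+\tau^2)\}$. Given $\sigma$ as well, the coefficients are normal, centered at those of $\nu$, with covariance

$$
v\,(\mathbf X_j'\mathbf X_j/n)^{-1},\qquad v=(\sigma^2+\tau^2)/(k_j+1).
$$

In our coordinates this says that $(\mu-\nu)/\sqrt v$ is standard normal on $V_j$. Integrating over $\nu\in V_i$ leaves only the $\ell=k_j-k_i$ coordinates orthogonal to $V_i$. Hence the unconditional intrinsic prior is

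$$
\begin{aligned}
p_{j|i}(\mu,\sigma)&=\int_0^\infty\frac{2\,(2\pi v)^{-\ell/2}}{\pi(\sigma^2+\tau^2)}\exp\Big\{-\frac{d(\mu,V_i)^2}{2v}\Big\}\,d\tau\\
&=\sigma^{-\ell-1}\,g\Big(\frac{d(\mu,V_i)}{\sigma}\Big).
\end{aligned}\tag{1}
$$

The second line follows on rescaling $\tau$ by $\sigma$, with $g(x)$ denoting the same integral at $\sigma=1$ and distance $x$. The function $g$ is finite, positive and nonincreasing on $[0,\infty)$, and it depends on neither $n$ nor $\mathbf X$. The reference prior is the case $i=j$ of (1), with $g\equiv1$.

2.2. *Encompassing from below and from above.* Put $m_{j|i}=m_j(p_{j|i})$. For $M_i\subseteq M_j$ the Bayes factors for intrinsic priors are

$$
BF_{ji}=m_{j|i}/m_{i|i},\qquad BF_{ij}=1/BF_{ji}.
$$

Variable selection from below (VSB) takes $P(M_j\mid\mathbf y)\propto BF_{j1}$. Variable selection from above (VSA) takes $P(M_j\mid\mathbf y)\propto BF_{jF}$. Both are normalized over all $2^{k-1}$ models.

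**3. Sampling behavior of the residuals.** Let $\mathbf H_j$ be the orthogonal projection onto $V_j$, and define

$$
\hat\mu_j=\mathbf H_j\mathbf y,\qquad r_j=d(\mathbf y,V_j),\qquad \delta_j=d(\mu_0,V_j),\qquad s_j=n^{-k_j/2}r_j^{-n}.
$$

Thus $(\hat\mu_j,r_j)$ is the maximum likelihood estimate under $M_j$, and $s_j$ is the Schwarz weight.

Condition (D) of CGMM requires the limits $\mathbf S_{jT}=\lim_n \mathbf X_T'(\mathbf I-\mathbf H_j)\mathbf X_T/n$ to exist. It is understood there that $\alpha_T'\mathbf S_{jT}\alpha_T>0$ unless $M_T\subseteq M_j$ (see item 2 of their Section 6). Example 1 below shows that this part cannot simply be omitted. Since $\delta_j^2\to\alpha_T'\mathbf S_{jT}\alpha_T$, condition (D) implies the following weaker conditions, which are the ones we use:

(D1) $\delta_1$ is bounded in $n$.

(D2) $n\delta_j^2/\log n\to\infty$ whenever $M_T\not\subseteq M_j$.

Limits of random quantities are in probability under the true distribution.

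THEOREM 1. *Assume* (D1).

(i) *For every model, $r_j$ and $1/r_j$ are $O_P(1)$. If $M_T\subseteq M_j$, then $r_j\to\sigma_0$ and $\|\hat\mu_j-\mu_0\|\to0$.*

(ii) *If* (D2) *also holds, then $s_j/s_T=O_P(n^{-1/2})$ for every $M_j\ne M_T$.*

PROOF. Let $\varepsilon=\mathbf y-\mu_0$ and $z=\|\mathbf H_F\varepsilon\|=\|\hat\mu_F-\mu_0\|$. The law of large numbers gives $\|\varepsilon\|\to\sigma_0$. Since $E(nz^2)=k\sigma_0^2$, Markov's inequality gives $nz^2=O_P(1)$. Therefore $r_F^2=\|\varepsilon\|^2-z^2\to\sigma_0^2$.

Part (i). We have $r_F\le r_j\le\|\varepsilon\|+\delta_j$ and $\delta_j\le\delta_1$. If $M_T\subseteq M_j$, then $\delta_j=0$ and $\|\hat\mu_j-\mu_0\|=\|\mathbf H_j\varepsilon\|\le z$. The claims follow.

Part (ii). From $r_T^2\le\|\varepsilon\|^2=r_F^2+z^2$ we get $(r_T/r_F)^n\le\exp\{nz^2/(2r_F^2)\}=O_P(1)$. Hence

$$
s_j/s_T=O_P(1)\,n^{(k_T-k_j)/2}\,(r_F/r_j)^n .
$$

If $M_j$ strictly contains $M_T$, then $k_j>k_T$ and $r_F\le r_j$ give the result. Otherwise, use

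$$
r_j^2=r_F^2+d(\hat\mu_F,V_j)^2,\qquad d(\hat\mu_F,V_j)\ge\delta_j-z .
$$

By (D2), with probability tending to one, $r_j^2/r_F^2\ge1+2k(\log n)/n$. As $\log(1+x)\ge x/2$ on $[0,1]$, this implies $(r_F/r_j)^n\le n^{-k/2}$ for large $n$. Since $k_T-k_j\le k-1$, the result follows. □

**4. Consistency of the procedures.** It remains to compare the marginals with the Schwarz weights. We first do so for an arbitrary prior and then specialize to (1).

4.1. *An exact expression for the marginal.* Fix a model $M_j$. Let $Q\sim\chi^2_n$, let $U$ be standard normal on $V_j$, and take $Q$, $U$ and $\mathbf y$ independent. Perturb the maximum likelihood estimate by setting

$$
\tilde\sigma=r_j\sqrt{n/Q},\qquad \tilde\mu=\hat\mu_j+\tilde\sigma\,U/\sqrt n .
$$

We write $E^*$ and $P^*$ for expectation and probability given $\mathbf y$.

THEOREM 2. *If $r_j>0$, as holds almost surely, then for every prior density $p$ on $M_j$,*

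$$
m_j(p)=c_n\,s_j\,(2\pi)^{k_j/2}\,E^*\big[\tilde\sigma^{\,k_j+1}p(\tilde\mu,\tilde\sigma)\big],\tag{2}
$$

*where $c_n=\tfrac12(\pi n)^{-n/2}\Gamma(n/2)$ is the same for all models.*

PROOF. In the integral defining $m_j(p)$, substitute $\sigma=r_j\sqrt{n/x}$ and $\mu=\hat\mu_j+\sigma u/\sqrt n$. Since $\|\mathbf y-\mu\|^2=r_j^2+\|\mu-\hat\mu_j\|^2$, we have

$$
\frac{n\|\mathbf y-\mu\|^2}{\sigma^2}=x+\|u\|^2,\qquad d\mu\,d\sigma=n^{-k_j/2}\sigma^{k_j+1}\,\frac{du\,dx}{2x}.
$$

Consequently,

$$
m_j(p)=\frac{s_j}{2(2\pi n)^{n/2}}\int_0^\infty\!\!\int_{V_j}\sigma^{k_j+1}p(\mu,\sigma)\;e^{-\|u\|^2/2}\;x^{n/2-1}e^{-x/2}\,du\,dx .
$$

Normalizing the normal and chi-square kernels gives (2). □

Let $\mathcal N=\{(\mu,\sigma):\|\mu-\mu_0\|\le\sigma_0/2,\ |\sigma-\sigma_0|\le\sigma_0/2\}$. We consider two conditions on a prior density $p$ on $M_j$. The density may vary with $n$, but the constants $C,c>0$ and $q\ge0$ may not:

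(P1) $p(\mu,\sigma)\le C(1+\sigma^{-q})$ everywhere.

(P2) $p(\mu,\sigma)\ge c$ for all $(\mu,\sigma)\in\mathcal N$ with $\mu\in V_j$.

COROLLARY 1. *Assume* (D1).

(i) *Under* (P1), $m_j(p)/(c_ns_j)=O_P(1)$.

(ii) *Under* (P2), *if $M_T\subseteq M_j$, then $c_ns_j/m_j(p)=O_P(1)$.*

PROOF. Part (i). For each fixed real $a$ and $n>a$,

$$
E^*\tilde\sigma^{\,a}=r_j^a\,(n/2)^{a/2}\,\frac{\Gamma((n-a)/2)}{\Gamma(n/2)}=r_j^a\,\{1+o(1)\},
$$

which is $O_P(1)$ by Theorem 1(i). Apply this in (2) with $a=k_j+1$ and $a=k_j+1-q$.

Part (ii). We have $Q/n\to1$ and $\|U\|/\sqrt n\to0$. By Theorem 1(i), it follows that $P^*\{(\tilde\mu,\tilde\sigma)\in\mathcal N\}\to1$. The expectation in (2) is at least $c(\sigma_0/2)^{k_j+1}$ times this probability. □

4.2. *Selection from below.* The next statement contains Theorem 4 of CGMM.

THEOREM 3. *Assume* (D), *or only* (D1) *and* (D2). *Then VSB satisfies*

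$$
\frac{P(M_j\mid\mathbf y)}{P(M_T\mid\mathbf y)}=O_P(n^{-1/2})\qquad\text{for every }M_j\neq M_T.\tag{3}
$$

*In particular, $P(M_T\mid\mathbf y)=1-O_P(n^{-1/2})$, and VSB is consistent.*

PROOF. Every prior of the form (1) satisfies (P1), because $g\le g(0)$. It also satisfies (P2). Indeed, on $\mathcal N$ we have $\sigma\le3\sigma_0/2$, and the argument of $g$ is at most $1+2\delta_1/\sigma_0$, which is bounded. Corollary 1 and Theorem 1(ii) now give

$$
\frac{P(M_j\mid\mathbf y)}{P(M_T\mid\mathbf y)}=\frac{m_{j|1}}{m_{T|1}}=O_P(1)\,\frac{s_j}{s_T}=O_P(n^{-1/2}).
$$

Summing over the finitely many wrong models gives the last assertion. □

4.3. *Selection from above.* The same bounds yield Corollary 2 of CGMM.

COROLLARY 2. *Under the hypotheses of Theorem 3, VSA also satisfies* (3).

PROOF. The ratio in (3) is now

$$
\frac{BF_{jF}}{BF_{TF}}=\frac{m_{j|j}}{m_{T|T}}\cdot\frac{m_{F|T}}{m_{F|j}} .
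$$

All four priors have the form (1), and both denominators are marginals of models containing $M_T$. By Corollary 1 the product is $O_P(1)\,(s_j/s_T)(s_F/s_F)$, and Theorem 1(ii) applies. □

4.4. *Extensions.* Now give each model a prior $p_j$ and take $P(M_j\mid\mathbf y)\propto m_j(p_j)$. CGMM derive their Theorem 5 on the premise that the Schwarz approximation is valid, so that $m_j(p_j)/m_T(p_T)=O_P(1)\,s_j/s_T$. On that premise, (3) is immediate from Theorem 1(ii). Their condition on the ratio of the priors at the maximum likelihood estimates does not by itself guarantee the premise (see Example 1). The following result supplies conditions that can be checked directly.

THEOREM 4. *Conclusion* (3) *holds in each of the following cases.*

(i) *Conditions* (D1) *and* (D2) *hold, every $p_j$ satisfies* (P1), *and $p_T$ satisfies* (P2).

(ii) *The eigenvalues of $\mathbf X'\mathbf X/n$ are bounded away from $0$ and $\infty$. Each model has a fixed, continuous, positive prior density for $(\alpha,\sigma)$, which is either proper or bounded by $C(1+\sigma^{-q})$.*

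PROOF. Case (i) follows from Corollary 1 and Theorem 1(ii).

In case (ii), $\|\mathbf X\alpha\|$ is comparable to the Euclidean length of $\alpha$, uniformly in $n$. This gives (D1) and (D2), bounds the Jacobians $d\mu/d\alpha$ above and below, and confines the points $(\alpha,\sigma)$ corresponding to $\mathcal N$ to a fixed compact set. Thus $p_j$ satisfies (P2), and its restriction to $\mathcal N$ satisfies (P1). If the prior is improper, $p_j$ itself satisfies (P1). It therefore suffices to show that, for a proper prior, the complement of $\mathcal N$ contributes $O_P(n^{-1/2})\,c_ns_T$ to the marginal.

For $\mu\in V_F$ the likelihood equals $(2\pi e)^{-n/2}r_F^{-n}e^{-nK}$, where

$$
K=\psi(\sigma/r_F)+\frac{\|\mu-\hat\mu_F\|^2}{2\sigma^2},\qquad \psi(t)=\log t+\frac{t^{-2}-1}{2}.
$$

The function $\psi$ decreases strictly to $\psi(1)=0$ and then increases strictly. By Theorem 1(i) there is $\kappa>0$ such that, with probability tending to one, $K\ge\kappa$ everywhere outside $\mathcal N$. To see this, use the first term of $K$ when $|\sigma-\sigma_0|>\sigma_0/2$ and the second term otherwise.

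Stirling's formula gives $c_n\sim(\pi/n)^{1/2}(2\pi e)^{-n/2}$. The contribution in question is therefore $O_P(n^{(k+1)/2}e^{-\kappa n})\,c_ns_F$, and $s_F/s_T=O_P(1)$ by Theorem 1(ii). □

Case (ii) includes the reference and Jeffreys priors that CGMM give as examples.

**5. Discussion.** In (2), the factor $s_j$ carries the fit and the dimension of the model, while the prior enters only through an average around the maximum likelihood estimate. This is why one argument serves for both ways of encompassing and for other priors. We close with three remarks.

1. Theorem 1 treats every model that contains $M_T$. In the proof of Theorem 4 of CGMM, the strict inequality following their equation (14) becomes an equality for such models. That proof handles them when $M_T=M_1$, and the other cases are discussed informally in their Section 6.

2. We used normality for the form of the likelihood, but not for the sampling behavior of the data. The consistency results hold unchanged when the true errors are independent and identically distributed with mean zero and variance $\sigma_0^2$, since $r_F>0$ with probability tending to one. Fixed positive prior probabilities on the models also leave (3) unchanged.

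3. Positive semidefiniteness of the matrices $\mathbf S_{jT}$ is not enough for consistency. For general priors, neither is a finite positive limit for the ratio of the priors at the maximum likelihood estimates. One design shows both facts. It is essentially the excluded case $\delta=0$ of Example 1 of CGMM, which they attribute to Berger and Pericchi.

EXAMPLE 1. Let $k=2$ and let the second column of $\mathbf X$ be $(1,0,\dots,0)'$.

First suppose that $M_T=M_F$. Then $\mathbf S_{1T}=\mathbf 0$, which is positive semidefinite, and $n\delta_1^2$ is bounded. With $z$ as in the proof of Theorem 1,

$$
r_1^2-r_F^2\le(\delta_1+z)^2=O_P(1/n),
$$

so $s_F/s_1=O_P(n^{-1/2})$. By (2), $m_{1|1}=c_ns_1\sqrt{2\pi}\,r_1\{1+o(1)\}$. Corollary 1(i) then gives $BF_{F1}\to0$, and VSB selects the wrong model.

Next suppose that $M_T=M_1$, so that (D) holds. Give $(\alpha,\sigma)$ the Jeffreys density $\sigma^{-k_j-1}$ in each model. The ratio of the priors at the maximum likelihood estimates is $r_F^{-3}/r_1^{-2}\to1/\sigma_0$. However, $\det(\mathbf X'\mathbf X/n)=(n-1)/n^2$, and (2) gives

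$$
\frac{m_F(p_F)}{m_1(p_1)}=\Big(\frac{2\pi n}{n-1}\Big)^{1/2}\Big(\frac{r_1}{r_F}\Big)^n>1 .
$$

The wrong model is preferred at every sample size.
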